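\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsfonts,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\pn}[1]{\|#1\|_{\sim}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}

\title{Learning Polynomial Threshold Functions with Nasty Noise\\ under Unknown Smoothed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

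\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a degree-$d$ polynomial threshold function (PTF) on $\R^n$ after an adversary has replaced an $\eps$-fraction of the labeled examples. Diakonikolas, Kane, and Stewart obtained error $\eps^{\Omega(1/d)}$ in polynomial time for log-concave distributions with known moments. For general $d$, an exponent independent of $d$ has since been obtained only for the Gaussian distribution, where an improper learner achieves error $O_{c,d}(\eps^{1-c})$.

We give a proper learner that runs in time $\poly(n^d,1/\eps)$ and has error $\eps\cdot(d\kappa\log(1/\eps))^{O(d^2)}$ under an \emph{unknown} distribution. The examples may come from any invertible affine image of $Z+g$, where $g$ is a standard Gaussian and $Z$ is any independent vector with Poincar\'e constant at most $\kappa^2$. This includes Gaussian perturbations of arbitrary log-concave distributions, and the guarantee extends to truncations and mixtures. The learner is given no moments and no clean examples. Our main technical result is that every large subset of a sample from such a distribution has a subset of half its size on which degree-$d$ polynomials are certifiably hypercontractive, with a dimension-independent constant.
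\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A degree-$d$ PTF is a halfspace in the space of monomials, so with clean data it can be learned under any distribution by linear programming. With adversarial noise, even halfspaces are believed to be hard to learn under arbitrary distributions~\cite{Dan16}. One therefore has to assume something about the distribution, and would like to assume little while keeping the error close to the noise rate $\eps$.

The first polynomial-time learner for PTFs with nasty noise and dimension-independent error is due to Diakonikolas, Kane, and Stewart~\cite[Theorem 1.2]{DKS18}. It works under log-concave distributions and has two limitations. Its error is $\tilde O_d(\eps^{1/(d+1)})$, and it must be given the moments of the distribution up to degree $2d$. Diakonikolas, Kane, Kontonis, Liu, and Zarifis~\cite{DKKLZ24} reduced the error to $O_{c,d}(\eps^{1-c})$ for every $c>0$, but their distribution is exactly Gaussian and their hypothesis is not a PTF. This leads to the following question:
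\begin{quote}
\emph{Can PTFs be learned in polynomial time, with error nearly linear in the noise rate, under a nonparametric family of distributions that the learner sees only through corrupted data?}
\end{quote}

\paragraph{Overview of Our Results.}
We show that they can, for Gaussian perturbations of distributions that satisfy a Poincar\'e inequality. A single algorithm handles the whole family. It outputs a degree-$d$ PTF with error $\tilde O(\eps)$ and does not try to learn the distribution.

\subsection{Noise Model}

We use the nasty noise model of~\cite{BEK02}. A multiset $S$ of independent points is drawn from a distribution $D$ and labeled by an unknown degree-$d$ PTF $f$. An adversary who knows $S$, $f$, $D$, and the algorithm replaces at most $\eps|S|$ labeled examples by examples of its choice. The learner receives the resulting \emph{$\eps$-corrupted} set $S'$. The error of a hypothesis $h$ is $\Pr_{x\sim D}[h(x)\ne f(x)]$, and error $\Omega(\eps)$ is unavoidable. Throughout, $0<\eps\le1/10$.

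\subsection{Previous Work}

The learner of~\cite{DKS18} robustly estimates the degree-$d$ Chow parameters of $f$ and then matches them. Its exponent $1/(d+1)$ comes from the anti-concentration of polynomials. The learner of~\cite{DKKLZ24} localizes to regions of small margin, using a decomposition theory for polynomials of Gaussians, and outputs a decision list. That paper asks whether error $\tilde O_d(\eps)$ is achievable. Methods based on polynomial approximation reach the optimal error under the Gaussian distribution, but take time $n^{\poly(d/\eps)}$~\cite{KKMS08,KSTV26}. Gaussian perturbation of the examples has been studied with such methods in~\cite{KKM13,CKKMS24}.

More is known for $d=1$. Error linear or nearly linear in $\eps$ is achievable for halfspaces under the Gaussian distribution~\cite{DKS18} and on the hypercube~\cite{DIM26}, and for origin-centered halfspaces with malicious noise under isotropic log-concave distributions~\cite{ABL17}.

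We borrow several ideas. Learning noisy halfspaces by removing outliers and then averaging misclassified examples goes back to~\cite{BFKV96,Coh97}; see also the cutting-plane learner of~\cite{CKMY20}. Our outlier removal is a version of the filter of~\cite{DKKLMS16}, driven by certifiable hypercontractivity~\cite{BBHKSZ12,KSS18}. Kothari, Steinhardt, and Steurer~\cite{KSS18} derived sum-of-squares moment bounds for linear forms from a Poincar\'e inequality; see also~\cite{Sto26}. We need such bounds for polynomials on an arbitrary subset of the data, which need not satisfy any Poincar\'e inequality. Our log-determinant potential is modeled on optimal design and the Forster transform~\cite{KW60,For02}. Lemma~\ref{lem:hit} adapts the sampling lemma for random subcubes used in local correction~\cite{ABPSS24}.

\subsection{Preliminaries}

Let $n\ge2$, let $\cP_k$ be the space of real polynomials on $\R^n$ of degree at most $k$, and let $N=\dim\cP_d\le(n+1)^d$. We identify $q\in\cP_d$ with its coefficient vector, so that $q(x)=q^Tm(x)$, where $m(x)$ lists the monomials. We identify quadratic forms in $q$ with symmetric matrices. For a distribution $\nu$ and a point $x$, put
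$$\Sigma_\nu(q)=\|q\|_\nu^2=\E_\nu[q^2],\qquad \ell_x(q)=q(x)^2 .$$
A finite multiset also stands for the uniform distribution on it. We set $\sign(0)=1$ and measure running time in real arithmetic operations. The letter $C$ denotes a sufficiently large universal constant.

A \emph{pseudo-expectation} $\pE$ is a linear functional on quartic forms in $q$ that is nonnegative on squares of quadratic forms. It defines a Euclidean seminorm $\pn{Q}=(\pE[Q^2])^{1/2}$ on quadratic forms. When $\pE$ is fixed, we write
$$W(x)=\pE[q(x)^4]=\pn{\ell_x}^2 ,$$
which is a nonnegative polynomial in $\cP_{4d}$. We use two properties.
\begin{itemize}
\item[(P1)] A product of two positive semidefinite (PSD) forms is a sum of squares. In particular, $0\preceq Q\preceq Q'$ implies $\pn{Q}\le\pn{Q'}$.
\item[(P2)] For linear maps $L,L'$ from $\cP_d$ to a Hilbert space, $\pE[\langle Lq,L'q\rangle^2]\le\pE[|Lq|^2|L'q|^2]$, by Lagrange's identity.
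\end{itemize}
A distribution $\nu$ is \emph{$K$-certifiable} if $\E_\nu[W]\le K\pn{\Sigma_\nu}^2$ for every pseudo-expectation. Evaluation at a fixed $q$ is a pseudo-expectation, so this implies $\E_\nu[q^4]\le K\|q\|_\nu^4$.

\begin{definition}[Smoothed Distribution]\label{def:smoothed}
Let $\kappa\ge1$. A random vector $Z$ is \emph{$\kappa$-Poincar\'e} if $\var[u(Z)]\le\kappa^2\E|\nabla u(Z)|^2$ for every smooth square-integrable $u$. A distribution $D$ is \emph{$\kappa$-smoothed} if, after an invertible affine change of coordinates, $D\le e^\kappa\mu$ as measures. Here $\mu$ is the law of $Z+g$ for some $\kappa$-Poincar\'e $Z$ and an independent $g\sim N(0,I)$.
\end{definition}

The factor $e^\kappa$ allows conditioning on an arbitrary unknown event of probability at least $e^{-\kappa}$. We will use the following known results.

\begin{fact}\label{fact}
Let $g,g'$ be independent standard Gaussian vectors, and let $p$ be a polynomial of degree at most $k\ge1$ with values in a Euclidean space. Gradients are measured in the Frobenius norm.
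\begin{itemize}
\item[(a)] (Hermite expansion.) $\E|(\nabla p)(a+tg)|^2\le kt^{-2}\,\E|p(a+tg)|^2$ for every point $a$ and every $t>0$.
\item[(b)] (Hypercontractivity~\cite{OD14}.) $\E|p|^4\le9^k(\E|p|^2)^2$, under the Gaussian distribution and on the uniform hypercube. Also, two $\rho$-correlated standard Gaussian vectors both lie in a given set of Gaussian measure $\alpha$ with probability at most $\alpha^{2/(1+|\rho|)}$.
\item[(c)] (\cite{CW01}.) If $p\ne0$ is scalar and $0<t<1$, then $|p(g)|\le(t/Ck)^k(\E[p(g)^2])^{1/2}$ with probability at most $t$.
\item[(d)] (\cite[Lemma 2.5]{KM21}.) Let $p$ be scalar, $\beta,\eta\in(0,1)$, and $0<s\le\beta\sqrt\eta/(Ck^3)$. Put $y=\sqrt{1-s^2}\,g+sg'$. With probability at least $1-\beta$ over $g$, we have $\var_{g'}[p(y)]\le\eta\,(\E_{g'}[p(y)])^2$.
\item[(e)] (\cite{Led01}.) Let $Z$ be $\kappa$-Poincar\'e and independent of $g$. If $\Pr[Z\in A]\ge1/2$, then $\Pr[\mathrm{dist}(Z,A)\ge t]\le2e^{-t/(3\kappa)}$. Also, $\var[u(Z,g)]\le\E[\kappa^2|\nabla_Zu|^2+|\nabla_gu|^2]$ for smooth square-integrable $u$.
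\end{itemize}
\end{fact}

\subsection{Our Results}

\begin{theorem}[Learning PTFs under Unknown Smoothed Distributions]\label{thm:main}
There is an algorithm with the following guarantee. Let $D$ be an unknown $\kappa$-smoothed distribution on $\R^n$ and $f$ an unknown degree-$d$ PTF. Given $d$, $\kappa$, $\eps$, and an $\eps$-corrupted set of $\poly(n^d,1/\eps)$ examples, the algorithm runs in time $\poly(n^d,1/\eps)$ and outputs a degree-$d$ PTF $h$ such that, with probability at least $9/10$,
$$\Pr_{x\sim D}[h(x)\ne f(x)]\le\eps\cdot\big(d\kappa\log(1/\eps)\big)^{O(d^2)} .$$
All implied constants are universal.
\end{theorem}

Taking $Z=0$ gives the error $\tilde O_d(\eps)$ asked for in~\cite{DKKLZ24}. The main content of the theorem is that $Z$ is unknown and ranges over a nonparametric family. It may be any $\kappa$-Lipschitz image of a Gaussian, for example. It may also be log-concave: by the recent solution of the Kannan--Lov\'asz--Simonovits conjecture~\cite[Theorem 1.1]{BKL26}, every isotropic log-concave vector is $O(1)$-Poincar\'e. Applying Theorem~\ref{thm:main} with $\kappa=O(1/\sigma)$ gives the following corollary, which is our only use of that result.

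\begin{corollary}[Perturbed Log-Concave Distributions]
Let $Y$ be an unknown log-concave vector with unknown covariance $\Sigma\succ0$, and let $0<\sigma\le1$. Under the law of $Y+\sigma\Sigma^{1/2}g$, degree-$d$ PTFs are properly learnable with nasty noise in time $\poly(n^d,1/\eps)$, to error $\eps\cdot(d\log(1/\eps)/\sigma)^{O(d^2)}$.
\end{corollary}

The algorithm also handles mixtures, including mixtures of Gaussians, with no assumption on separation or weights.

\begin{corollary}[Mixtures]\label{cor:mix}
Let $D$ be an unknown mixture of $\kappa$-smoothed distributions $D_1,\dots,D_k$, each with its own affine coordinates. Let $\chi\ge2$ satisfy $\Sigma_{D_i}\preceq\chi\Sigma_{D_j}$ for all $i,j$. Under $D$, degree-$d$ PTFs are properly learnable with nasty noise to error $\eps\cdot k^5(d\kappa\log(k/\eps))^{O(d^2)}$, using $\poly(n^d,k,1/\eps)$ examples and $\poly(n^d,k,1/\eps,\log\chi)$ time.
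\end{corollary}

These results follow from a structural theorem that does not mention labels.

\begin{theorem}[Large Subsets Have Certifiable Halves]\label{thm:structure}
Let $S$ be a sample of sufficiently large size $\poly(n^d,1/\eps)$ from a $\kappa$-smoothed distribution. With probability at least $9/10$, every $R\subseteq S$ with $|R|\ge\eps|S|$ has a subset of size at least $|R|/2$ that is $(d\kappa\log(1/\eps))^{O(d^2)}$-certifiable.
\end{theorem}

Our proof needs the Gaussian perturbation. For an arbitrary \emph{unperturbed} log-concave distribution with known moments, we do not improve the bound of~\cite{DKS18}. We have not optimized the exponent $O(d^2)$ or the polynomial running time.

\subsection{Our Techniques}

\paragraph{Chow Parameters of the Mistakes.}
Let $f=\sign(p^*)$, and suppose that a candidate $q$ errs on far more than an $\eps$-fraction of the data. For any distribution on these mistakes, the functional $p\mapsto\E[y\,p(x)]$ is nonpositive at $q$. It is positive at $p^*$ unless the few corrupted examples carry half of $\E|p^*|$, and hypercontractivity rules this out. By Theorem~\ref{thm:structure}, the mistakes have a certifiably hypercontractive reweighting, and a filter can find one. This gives a separation oracle for the ellipsoid method.

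\paragraph{Restriction to Distant Flats.}
To prove Theorem~\ref{thm:structure}, we restrict polynomials to random affine subspaces, or flats, of polylogarithmic dimension. A random flat through $Z$ is likely to meet any given set of non-negligible measure. If the size of a polynomial on this flat varied slowly with $Z$, the Poincar\'e inequality would certify a bound on its fourth moment. But it need not vary slowly, since the scale $\kappa$ of $Z$ exceeds the scale of the perturbation.

We therefore translate the flat by a much larger Gaussian vector. Averaging over the translation gives slow variation, but the translated flat may contain no typical point of the distribution. The key step, Lemma~\ref{lem:far}, shows that distant flats nevertheless control the values of all polynomials at almost all the points we care about. It is a deterministic statement, proved by dividing by the equation of a hyperplane and counting dimensions. The flats appear only in the analysis, which is why the learner needs no access to $Z$ or to the affine coordinates.

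\subsection{Organization}

Section~\ref{sec:alg} gives the algorithm and derives the learning results from the structural theorem. Section~\ref{sec:structure} proves the structural theorem.

\section{Robust Learning of Polynomial Threshold Functions}\label{sec:alg}

\subsection{Generic Algorithm}

The algorithm succeeds whenever the clean sample satisfies two deterministic conditions. The second is used only to bound the running time.

\begin{definition}[Good Set]\label{def:good}
Let $K,\Gamma\ge2$. A finite multiset $S\subset\R^n$ is \emph{$(\eps,K,\Gamma)$-good} if the following hold.
\begin{itemize}
\item[(i)] Every $R\subseteq S$ with $|R|\ge\eps|S|$ has a $K$-certifiable subset $R'$ with $|R'|\ge|R|/K$.
\item[(ii)] There is a norm $\|\cdot\|$ on $\cP_d$ such that, for each $q\in\cP_d$, all but at most $\eps|S|$ points $x\in S$ satisfy $\|q\|/\Gamma\le|q(x)|\le\Gamma\|q\|$.
\end{itemize}
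\end{definition}

\begin{proposition}\label{prop:generic}
Let $S$ be $(\eps,K,\Gamma)$-good and labeled by a degree-$d$ PTF, and let $S'$ be an $\eps$-corrupted version of $S$. Given $S'$, $d$, $\eps$, and $K$, one can find in time $\poly(N,|S|,\log\Gamma)$ a degree-$d$ PTF that misclassifies at most a $\delta=2^{13}K^5\eps$ fraction of $S'$.
\end{proposition}

We may assume that $\delta<1$. The algorithm is as follows.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Subroutine} {\tt Filter}$(U)$
\begin{enumerate}
\item Set $w_x=1$ for each example in $U$.
\item Let $\nu$ be the distribution proportional to $w$. Among pseudo-expectations with $\pn{\Sigma_\nu}\le1$, find one for which $\E_\nu[W]$ is at least half of its largest possible value.
\item If $\E_\nu[W]\le64K^4$, return $\nu$. Otherwise multiply each $w_x$ by $1-W(x)/W_{\max}$, where $W_{\max}$ is the maximum of $W$ on the support of $\nu$, and go to Step 2.
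\end{enumerate}
{\bf Algorithm} {\tt Robust-PTF}
\begin{enumerate}
\item Let $\nu_0={\tt Filter}(S')$ and $\mathcal E=\{p\in\cP_d:\|p\|_{\nu_0}\le2\}$.
\item Let $q$ be the center of $\mathcal E$ and $U=\{(x,y)\in S':y\,q(x)\le0\}$. If $|U|<\delta|S'|$, return $\sign(q)$.
\item Let $\nu={\tt Filter}(U)$ and $L(p)=\E_{(x,y)\sim\nu}[y\,p(x)]$.
\item Replace $\mathcal E$ by the smallest ellipsoid containing $\{p\in\mathcal E:L(p)\ge L(q)\}$, and go to Step 2.
\end{enumerate}}}
\medskip

Step 2 of {\tt Filter} is a semidefinite program of size $\poly(N)$. Pass to the quotient by the kernel of $\Sigma_\nu$, and choose coordinates in which $\Sigma_\nu(q)=|q|^2$. The feasible region then contains $0$ and has inner and outer radii within a $\poly(N)$ factor of $1$, so a factor-$2$ approximation takes polynomial time.

\begin{lemma}\label{lem:filter}
If $U$ has a $K$-certifiable subset $R'$ with $|R'|\ge|U|/(2K)$, then {\tt Filter}$(U)$ stops after at most $|U|$ updates. Its output is $128K^4$-certifiable, and its final total weight $|w|=\sum_xw_x$ is at least $|U|/(4K)$.
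\end{lemma}
\begin{proof}
We show by induction that, in each update, at most a $1/(8K^2)$ fraction of the removed weight comes from $R'$. If this has held so far, then
\begin{equation}\label{eq:lost}
\sum_{x\in R'}(1-w_x)\le\frac{|U|}{8K^2}\le\frac{|R'|}{4K}.
\end{equation}
By Cauchy--Schwarz and the hypercontractivity of $R'$, every $q$ satisfies $\sum_{R'}(1-w_x)q(x)^2\le|R'|\Sigma_{R'}(q)/2$. Hence $|R'|\Sigma_{R'}\preceq2|w|\Sigma_\nu$. Certifiability and (P1) now give
$$\sum_{x\in R'}w_xW(x)\le K|R'|\pn{\Sigma_{R'}}^2\le\frac{4K|w|^2}{|R'|}\le8K^2|w| .$$
An update occurs only if $\sum_Uw_xW(x)>64K^4|w|$, which completes the induction. Each update sets a new weight to zero, and \eqref{eq:lost} gives $|w|\ge|R'|/2$. The stopping rule gives certifiability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let the target be $\sign(p^*)$ with $p^*\ne0$, and put $K_*=128K^4$. Each input $U$ to {\tt Filter} has size at least $\delta|S|$. Its uncorrupted part has size at least $|U|/2\ge\eps|S|$, so condition (i) lets us apply Lemma~\ref{lem:filter}. The output $\nu$ is thus $K_*$-certifiable, and it gives any $\eps|S|$ examples a total mass of at most $\eta=4K\eps/\delta=1/(16K_*)$.

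H\"older's inequality gives $\E_\nu|p^*|\ge\|p^*\|_\nu^3/(\E_\nu[(p^*)^4])^{1/2}\ge\|p^*\|_\nu/\sqrt{K_*}$. Uncorrupted examples have $y\,p^*(x)=|p^*(x)|$. Using Cauchy--Schwarz on the corrupted ones,
\begin{equation}\label{eq:sep}
L(p^*)\ge\E_\nu|p^*|-2\sqrt\eta\,\|p^*\|_\nu\ge\frac{\|p^*\|_\nu}{2\sqrt{K_*}} .
\end{equation}

Next fix $p\in\cP_d$. The examples that are corrupted or violate the inequalities in (ii) have mass at most $2\eta$. They contribute at most $\sqrt{2\eta K_*}\,\|p\|_\nu^2\le\|p\|_\nu^2/2$ to $\|p\|_\nu^2$. It follows that $\|p\|/(2\Gamma)\le\|p\|_\nu\le2\Gamma\|p\|$. So the norms $\|\cdot\|_\nu$ and $\|\cdot\|_{\nu_0}$ agree up to a factor of $4\Gamma^2$.

Scale $p^*$ so that $\|p^*\|_{\nu_0}=1$, and let $\beta=1/(64\Gamma^4\sqrt{K_*})$. If $\|p-p^*\|_{\nu_0}\le\beta$, then \eqref{eq:sep} and $|L(\cdot)|\le\|\cdot\|_\nu$ give
$$L(p)\ge\frac1{8\Gamma^2\sqrt{K_*}}-4\Gamma^2\beta>0\ge L(q).$$
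Thus $\mathcal E$ always contains this ball of radius $\beta$. Each iteration multiplies the volume of $\mathcal E$ by at most $e^{-1/(2N+2)}$, so the algorithm returns within $O(N^2\log(K\Gamma))$ iterations. We may assume that $K\le|S|$ in this bound: if $K>|S|$, then $\eps|S|<1$, so nothing is corrupted, (ii) has no exceptions, and \eqref{eq:sep} can be replaced by $L(p^*)\ge\|p^*\|_\nu/\Gamma^2$.
\end{proof}

\subsection{Application of the Generic Result to Smoothed Distributions}

Call $S$ \emph{$\eps$-representative} for $D$ if every event $\{p_1>0,\ p_2\ge0\}$ with $p_1,p_2\in\cP_{4d}$ has the same probability under $S$ and $D$, up to an additive $\eps/(16N^2)$. These events have VC dimension $O(N^4)$. By the VC inequality, a sample of size $\poly(N,1/\eps)\log(2/\beta)$ is $\eps$-representative with probability at least $1-\beta$. The following proposition therefore implies Theorem~\ref{thm:structure}. It is proved in Section~\ref{sec:structure}.

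\begin{proposition}\label{prop:good}
Let $S$ be $\eps$-representative for a $\kappa$-smoothed distribution $D$. Then $S$ is $(\eps,K,\Gamma)$-good with $K=(d\kappa\log(1/\eps))^{O(d^2)}$ and $\log\Gamma=\poly(d,\kappa,\log(1/\eps))$. Moreover, one can take $|R'|\ge|R|/2$ in (i) and the norm $\|\cdot\|_D$ in (ii).
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\kappa\le1/\eps$, since otherwise the error bound is trivial. Suppose that the clean sample $S$ is $\eps$-representative. By Propositions~\ref{prop:good} and~\ref{prop:generic}, the algorithm runs in the stated time, and its output $h$ disagrees with $f$ on at most a $(\delta+\eps)$-fraction of $S$. The event $\{h\ne f\}$ is a disjoint union of two events of the form above, so its probability under $D$ is at most $\delta+2\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $S_i$ be the clean points drawn from $D_i$, and call $i$ large if $|S_i|\ge\eps|S|/(2k)$. With probability at least $9/10$, $S$ is $\eps$-representative for $D$, and $S_i$ is $\eps/(2k)$-representative for $D_i$ for each large $i$. Each such $S_i$ is then $(\eps/(2k),K,\Gamma)$-good, with $K=(d\kappa\log(k/\eps))^{O(d^2)}$.

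Any $R$ with $|R|\ge\eps|S|$ has at least $|R|/k$ points in some $S_i$, and this $i$ is large. So $S$ satisfies (i) with constant $kK$. The components that are not large hold at most $\eps|S|/2$ points, so $S$ satisfies (ii) with the norm $\|\cdot\|_{D_1}$ and constant $\Gamma\sqrt\chi$. Conclude as in the previous proof.
\end{proof}

\section{Certifiable Hypercontractivity on Large Subsets}\label{sec:structure}

Proposition~\ref{prop:good} is invariant under invertible affine maps. We therefore assume that $D\le e^\kappa\mu$, with $\mu$ and $Z$ as in Definition~\ref{def:smoothed}.

Given $\tau\in(0,1/4)$, we use the parameters
\begin{gather*}
M=\lceil Cd\kappa\log(1/\tau)\rceil^6,\qquad r=\binom{M-1+d}{d}\le M^d,\\
s=M^{-8d},\qquad T=M^{13d},\qquad \zeta=9^{-12d}/24\ge M^{-d}.
\end{gather*}
We assume that $n\ge M$. The easy case $n<M$ is treated at the end of Section~\ref{ssec:good}.

For an $N\times N$ matrix $P\succ0$ and an affine subspace $V\subseteq\R^n$, define
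$$e(x)=\big(m(x)^TPm(x)\big)^{1/2},\qquad \Lambda_V(q)=\min\{p^TP^{-1}p:\ p\in\cP_d,\ p=q\text{ on }V\}.$$
Then $\Lambda_V$ is a quadratic form that depends only on $q|_V$, and $0\preceq\Lambda_V\preceq P^{-1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\ell_x\preceq e(x)^2P^{-1}.
\end{equation}

For $z\in\R^n$ and $H\in\R^{n\times M}$ with columns $H_1,\dots,H_M$, let
$$V(z,H)=z+TH_1+\mathrm{span}(H_2,\dots,H_M).$$
Let $\mathsf R$ be the $r\times N$ matrix that sends $q$ to the coefficients of the polynomial $(t_2,\dots,t_M)\mapsto q(z+TH_1+\sum_{i\ge2}t_iH_i)$. Put $J(z,H)=\det(\mathsf RP\mathsf R^T)$. If $H$ has independent columns, then $\mathsf R$ is onto, $J>0$, and $\Lambda_{V(z,H)}=\mathsf R^T(\mathsf RP\mathsf R^T)^{-1}\mathsf R$. The matrix determinant lemma then gives
\begin{equation}\label{eq:det}
\det\big(\mathsf R(P+tqq^T)\mathsf R^T\big)=J(z,H)\big(1+t\Lambda_{V(z,H)}(q)\big).
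\end{equation}
Let $\Delta$ be the vector of $r\times r$ minors of $\mathsf RP^{1/2}$. Let $\Delta'q$ be the vector of $r\times r$ minors of $[\,\mathsf RP^{1/2}\mid\mathsf Rq\,]$ that use the last column; it is linear in $q$. By \eqref{eq:det} and the Cauchy--Binet formula,
\begin{equation}\label{eq:minors}
J=|\Delta|^2,\qquad J\cdot\Lambda_{V(z,H)}(q)=|\Delta'q|^2 .
\end{equation}
Both $\Delta$ and $\Delta'q$ are polynomials of degree at most $rd$ in $(z+TH_1,H_2,\dots,H_M)$. In particular, $\nabla_z=T^{-1}\nabla_{H_1}$ on them.

We will need to divide by $J$, so we first average it locally. Let $G,G'$ be independent standard Gaussian $n\times M$ matrices, independent of $Z$. With $H=\sqrt{1-s^2}\,G+sG'$, define
$$\bar J(z,G)=\E_{G'}[J(z,H)],\qquad \Lambda^\circ(z,G,G')=\frac{J(z,H)}{\bar J(z,G)}\,\Lambda_{V(z,H)},$$
$$\Psi(P)=\E[\log\bar J(Z,G)],\qquad \bar\Lambda=\E[\Lambda^\circ(Z,G,G')].$$
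The polynomial $\bar J$ is positive everywhere. Put $\xi=\sqrt{rd}/s\le M^{9d}$. Fact~\ref{fact}(a) and Cauchy--Schwarz show that, everywhere,
\begin{equation}\label{eq:loglip}
|\nabla_G\log\bar J|\le2\xi,\qquad|\nabla_z\log\bar J|\le2\xi/T .
\end{equation}
Thus $\Psi$ is finite. It is monotone in $P$ and satisfies $\Psi(tP)=\Psi(P)+r\log t$, so it is continuous. By \eqref{eq:det} and bounded convergence, the right derivative of $\Psi(P+tqq^T)$ at $t=0$ is $\bar\Lambda(q)$.

The following proposition says that $\bar\Lambda$ controls $q(x)/e(x)$ outside a set of very small measure, even for pseudo-expectations. We prove it in Section~\ref{ssec:envelope}.

\begin{proposition}\label{prop:envelope}
There is $K_0=M^{O(d^2)}$, with $K_0\ge r^2$, such that for every $P\succ0$ and every pseudo-expectation with $\pn{\bar\Lambda}\le1$,
$$\Pr_{x\sim\mu}\big[W(x)>K_0\,e(x)^4\big]\le\tau .$$
\end{proposition}

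\subsection{Proof of Proposition~\ref{prop:good}}\label{ssec:good}

We first need a crude anti-concentration bound.

\begin{lemma}\label{lem:anti}
For $k\ge1$, $0\ne p\in\cP_k$, and $t\in(0,1/2)$, we have $\Pr_\mu\big[|p|\le(t/(Ck\kappa))^{4k}\|p\|_\mu\big]\le t$.
\end{lemma}
\begin{proof}
Let $\phi(z)=(\E[p(z+g)^2])^{1/2}$. Taylor's formula and Fact~\ref{fact}(a) give $\phi(z+v)\le(1+\sqrt k|v|)^k\phi(z)$. Let $\phi_0$ be a median of $\phi(Z)$. Applying Fact~\ref{fact}(e) to $\{\phi\le\phi_0\}$ gives $\|p\|_\mu=(\E[\phi(Z)^2])^{1/2}\le O(k^2\kappa)^k\phi_0$. Applying it to $\{\phi\ge\phi_0\}$ gives $\phi_0\le O(\sqrt k\kappa/t)^k\phi(Z)$ with probability at least $1-t/2$. Now condition on $Z$ and use Fact~\ref{fact}(c) with $t/2$.
\end{proof}

By the lemma, there is $\gamma\in(0,\eps)$ with $\log(1/\gamma)=O(d\kappa+d\log(d/\eps))$ such that
\begin{equation}\label{eq:gamma}
\Pr_\mu\big[|p|\le\gamma\|p\|_\mu\big]\le\eps e^{-\kappa}/16\qquad\text{for all }0\ne p\in\cP_{4d}.
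\end{equation}
We set
$$\tau=(\eps e^{-\kappa}\gamma^5/144)^2,\qquad a=48e^\kappa/(\eps\gamma^2),\qquad\lambda=8r\log(8a).$$
Then $M=(d\kappa\log(1/\eps))^{O(1)}$ and $\lambda=M^{O(d)}$. Since $S$ is representative and $D\le e^\kappa\mu$,
\begin{equation}\label{eq:antiS}
\Pr_S\big[|q|\le\gamma\|q\|_\mu\big]\le\eps/8\qquad\text{for all }0\ne q\in\cP_d .
\end{equation}
Markov's inequality similarly gives $\Pr_S[q^2>4\|q\|_D^2/\eps]\le\eps/2$. As $\|q\|_D\le e^{\kappa/2}\|q\|_\mu$, condition (ii) holds with $\Gamma=e^\kappa/\gamma$. To prove (i), fix $R\subseteq S$ with $|R|\ge\eps|S|$.

\paragraph{Choosing the subset.}
Let $P\succ0$ maximize
$$\mathcal F(P)=\Psi(P)+\frac rN\log\det P-r\gamma^2\,\E_\mu[e^2]-\lambda\,\E_R[\min(e^2,1)],$$
and let $R'=\{x\in R:e(x)<1\}$. A maximizer exists. Indeed, $\Psi(P)\le\Psi(I)+r\log\lambda_{\max}(P)$ and $\E_\mu[e^2]=\tr(\Sigma_\mu P)$ with $\Sigma_\mu\succ0$, so $\mathcal F\to-\infty$ when $P$ becomes unbounded or singular.

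\paragraph{The subset is large.}
For $0<t<1$, the inequality $\mathcal F(tP)\le\mathcal F(P)$ reads
$$(1-t)r\gamma^2\,\E_\mu[e^2]+\lambda\,\E_R\big[\min(e^2,1)-\min(te^2,1)\big]\le2r\log(1/t).$$
Both terms on the left are nonnegative. Taking $t=1/2$ gives
\begin{equation}\label{eq:trace}
\E_\mu[e^2]\le3/\gamma^2 .
\end{equation}
Hence $\Pr_D[e^2>a]\le\eps/16$, so $\Pr_S[e^2>a]\le\eps/8$ and $\Pr_R[e^2>a]\le1/8$. For $t=1/(8a)$ it follows that $\E_R[\min(te^2,1)]\le1/4$. Therefore
$$\Pr_R[e\ge1]\le\frac14+\frac{2r\log(8a)}\lambda=\frac12 .$$
So $|R'|\ge|R|/2\ge\eps|S|/2$. By \eqref{eq:antiS}, this also gives $\gamma^2\Sigma_\mu\preceq2\Sigma_{R'}$.

\paragraph{The subset is certifiable.}
For each $q$, the right derivative of $\mathcal F(P+tqq^T)$ at $t=0$ is nonpositive. The right derivative of $\min(e(x)^2+tq(x)^2,1)$ is $q(x)^2$ if $e(x)<1$, and $0$ otherwise. Hence
\begin{equation}\label{eq:stat}
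\bar\Lambda+\frac rNP^{-1}\preceq r\gamma^2\Sigma_\mu+\lambda\Sigma_{R'}\preceq2\lambda\Sigma_{R'} .
\end{equation}
Fix a pseudo-expectation with $\pn{2\lambda\Sigma_{R'}}\le1$. We claim that $\E_{R'}[W]\le5K_0$. By homogeneity, this shows that $R'$ is $20\lambda^2K_0$-certifiable, as required.

By \eqref{eq:stat}, \eqref{eq:cs}, and (P1), we have $\pn{\bar\Lambda}\le1$ and
\begin{equation}\label{eq:crude}
W(x)\le N^2\qquad\text{whenever }e(x)\le1 .
\end{equation}
Proposition~\ref{prop:envelope} and \eqref{eq:trace} show that $W\le144K_0/\gamma^4$ with $\mu$-probability at least $1/2$. Applying \eqref{eq:gamma} to $W$ gives $\|W\|_\mu\le144K_0/\gamma^5$. By Proposition~\ref{prop:envelope} again and Cauchy--Schwarz,
$$\E_D\big[(W-K_0)_+\mathbf 1_{e\le1}\big]\le e^\kappa\|W\|_\mu\sqrt\tau\le\eps K_0 .$$
The left side is the integral of $\Pr_D[W>t,\ e^2\le1]$ over $t\ge K_0$, and by \eqref{eq:crude} this event is empty for $t\ge N^2$. Since $S$ is representative, replacing $D$ by $S$ changes the integral by at most $\eps/16$. Thus
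$$\E_{R'}[W]\le K_0+\frac{|S|}{|R'|}\cdot2\eps K_0\le5K_0 .$$

Finally, suppose that $n<M$, so that $N\le r$. Replace $\Psi(P)$ by $\frac rN\log\det P$ and $\bar\Lambda$ by $\frac rNP^{-1}$. The argument up to \eqref{eq:crude} is unchanged, and \eqref{eq:crude} already gives $W\le r^2$ on $R'$. \qed

\subsection{Proof of Proposition~\ref{prop:envelope}}\label{ssec:envelope}

Fix $P$ and a pseudo-expectation with $\pn{\bar\Lambda}\le1$. We first show that $\pn{\Lambda_V}$ is bounded for most flats $V=V(Z,H)$. We then transfer this bound from flats to points.

Both steps use codes. For each large $b$, fix $\cC_b\subseteq\{\pm1\}^b$ of size $\lfloor\exp(b^{1/3}/4)\rfloor$ such that $|v\cdot v'|\le b^{2/3}$ for distinct $v,v'\in\cC_b$. Random vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

\paragraph{Bounding a typical flat.}
We begin by showing that the local averaging of $J$ loses little.

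\begin{lemma}\label{lem:stable}
With probability at least $1-\zeta$, we have $\Lambda_{V(Z,H)}\preceq8\Lambda^\circ(Z,G,G')$.
\end{lemma}
\begin{proof}
Fix $Z=z$. Let $\alpha$ and $\mathsf C$ be the mean and covariance of $\Delta(z,H)$ given $G$. Apply Fact~\ref{fact}(d) to the scalar polynomials $\langle u,\Delta\rangle$, with $\beta=\zeta/200$ and $\eta=\zeta/1600$. This is allowed because $rd\le M^{2d}$, $\zeta\ge M^{-d}$, and $s=M^{-8d}$. Let $u$ be a standard Gaussian vector. By Fubini's theorem and Markov's inequality, with probability at least $1-\zeta/2$ over $G$,
$$\Pr_u\big[u^T\mathsf Cu\le\eta\langle u,\alpha\rangle^2\big]\ge0.99 .$$
Fix such a $G$. We have $\langle u,\alpha\rangle^2\le100|\alpha|^2$ with probability at least $0.99$. By the Paley--Zygmund inequality, $u^T\mathsf Cu\ge\tr(\mathsf C)/2$ with probability at least $1/12$. Some $u$ satisfies all three inequalities, so $\tr(\mathsf C)\le\zeta|\alpha|^2/8$.

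Hence $\bar J=|\alpha|^2+\tr(\mathsf C)\le2|\alpha|^2$. By Chebyshev's inequality, $J=|\Delta|^2\ge|\alpha|^2/4$ with probability at least $1-\zeta/2$ over $G'$. In that case $\bar J\le8J$.
\end{proof}

Write $\Xi=(G,G')$, and let $\Xi'$ be an independent copy of $\Xi$. Define the PSD form
$$A_\rho(z,\Xi)=\E_{\Xi'}\Big[\Lambda^\circ\big(z,\ \rho\,\Xi+\sqrt{1-\rho^2}\,\Xi'\big)\Big].$$
For small $\rho$ this form varies slowly in both arguments, so the Poincar\'e inequality bounds it.

\begin{lemma}\label{lem:slow}
If $|\rho|\le1/T$, then $\E\pn{A_\rho(Z,\Xi)}^2\le2$.
\end{lemma}
\begin{proof}
By \eqref{eq:minors}, $\Lambda^\circ(q)=|Lq|^2$ for the linear map $Lq=\Delta'q/\sqrt{\bar J}$. The product rule and \eqref{eq:loglip} give
\begin{equation}\label{eq:grad}
\max\big\{|\nabla_\Xi Lq|^2,\ T^2|\nabla_zLq|^2\big\}\le\frac{2|\nabla_H\Delta'q|^2+2\xi^2|\Delta'q|^2}{\bar J}.
\end{equation}
Let $\cL(z,\Xi)q$ be the function $\Xi'\mapsto L(z,\rho\Xi+\sqrt{1-\rho^2}\Xi')q$, regarded as an element of $L_2$. Then $A_\rho(q)=|\cL q|^2$. We may differentiate under the expectation, because $1/\bar J$ grows at most exponentially by \eqref{eq:loglip}.

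Now average \eqref{eq:grad} over $\Xi'$. Given the first component of $\Xi'$, the denominator is fixed and $H$ is Gaussian with variance $s^2(1-\rho^2)\ge3s^2/4$ in each entry. By Fact~\ref{fact}(a), the right side of \eqref{eq:grad} averages to at most $5\xi^2A_\rho(q)$. So the chain rule gives, for all $q$,
$$\kappa^2|\nabla_z\cL q|^2+|\nabla_\Xi\cL q|^2\le5\xi^2\big(\kappa^2/T^2+\rho^2\big)A_\rho(q)\le A_\rho(q)/8 .$$
For each coordinate derivative $\partial$, we have $\partial A_\rho(q)=2\langle\cL q,\partial\cL q\rangle$. By (P2), $\pn{\partial A_\rho}^2\le4\pE[A_\rho(q)|\partial\cL q|^2]$. Summing over the coordinates and using (P1),
$$\kappa^2\sum_i\pn{\partial_{z_i}A_\rho}^2+\sum_i\pn{\partial_{\Xi_i}A_\rho}^2\le\tfrac12\pn{A_\rho}^2 .$$

The quantity $\E\pn{A_\rho}^2$ is finite by Jensen's inequality, since $\Lambda^\circ\preceq(J/\bar J)P^{-1}$ and $\E[(J/\bar J)^2]\le9^{rd}$ by Fact~\ref{fact}(b). The squared seminorm $\pn{\cdot}^2$ is a sum of squares of linear functionals. Applying Fact~\ref{fact}(e) to each of these functionals of $A_\rho$ gives
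$$\E\pn{A_\rho}^2\le\pn{\E A_\rho}^2+\tfrac12\E\pn{A_\rho}^2 .$$
As $\E A_\rho=\bar\Lambda$, the lemma follows.
\end{proof}

To remove the average in $A_\rho$, we place many weakly correlated flats inside one larger flat. Few of them can then contribute anything new.

\begin{lemma}\label{lem:flat}
There is $K_1=M^{O(d^2)}$ such that $\Pr[\pn{\Lambda_{V(Z,H)}}>K_1]\le3\zeta$.
\end{lemma}
\begin{proof}
Let $b=T^3$, $r'=(bM+1)^d$, and $k=\lceil4r'/\zeta\rceil=M^{O(d^2)}$. Choose a set $\cC$ of $k$ words of $\cC_b$. Take independent copies $\Xi^{(1)},\dots,\Xi^{(b)}$ of $\Xi$. For $v\in\cC$, put $\Xi_v=b^{-1/2}\sum_iv_i\Xi^{(i)}$ and $\Lambda^\circ_v=\Lambda^\circ(Z,\Xi_v)$.

The $k$ corresponding flats lie in a common affine subspace of dimension at most $bM$. So $\mathsf S=\sum_v\Lambda_v^\circ$ has rank at most $r'$, and $\sum_v\tr(\mathsf S^+\Lambda^\circ_v)\le r'$, where $\mathsf S^+$ is the pseudoinverse. All but at most $2r'$ words $v$ therefore satisfy $\Lambda^\circ_v\preceq\mathsf S/2$, that is,
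\begin{equation}\label{eq:loo}
\Lambda^\circ_v\preceq\sum_{v'\ne v}\Lambda^\circ_{v'} .
\end{equation}
By averaging, we can fix $v$ for which \eqref{eq:loo} fails with probability at most $2r'/k\le\zeta/2$. With probability at least $1-\zeta$ over $(Z,\Xi_v)$, the conditional probability of \eqref{eq:loo} is then at least $1/2$. When this is so, taking conditional expectations and using that all the forms are PSD gives
$$\Lambda^\circ_v\preceq2\sum_{v'\ne v}A_{v\cdot v'/b}(Z,\Xi_v).$$
Here $|v\cdot v'|/b\le1/T$. By Lemma~\ref{lem:slow} and Markov's inequality, the right side has seminorm at most $3k/\zeta$ with probability at least $1-\zeta$. Since $\Xi_v$ has the law of $\Xi$, (P1) gives $\Pr[\pn{\Lambda^\circ(Z,\Xi)}>3k/\zeta]\le2\zeta$. Lemma~\ref{lem:stable} completes the proof, with $K_1=24k/\zeta$.
\end{proof}

\paragraph{From distant flats to points.}
Given $z\in\R^n$ and $H\in\R^{n\times M}$, define
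\begin{align*}
x_v&=z+Hv/\sqrt M&&\text{for }v\in\cC_M,\\
V_\theta&=\{z+Hu/\sqrt M:\ u\in\R^M,\ \theta\cdot u=TM\}&&\text{for }\theta\in\{\pm1\}^M .
\end{align*}
If $z=Z$ and $H$ is standard Gaussian, each $x_v$ has law $\mu$. By rotation invariance, each $V_\theta$ has the law of $V(Z,H)$. The next lemma holds for every $z$ and $H$.

\begin{lemma}\label{lem:far}
There is $K_2=M^{O(d^2)}$ with the following property. Let $\Theta\subseteq\{\pm1\}^M$ have density at least $1-12\zeta$, and let $Q=\E_\theta[\mathbf 1_\Theta(\theta)\Lambda_{V_\theta}]$ for uniform $\theta$. Then all but at most $2r$ words $v\in\cC_M$ satisfy
$$\ell_{x_v}\preceq K_2\,e(x_v)^2\,Q .$$
\end{lemma}
\begin{proof}
Let $j=12d$, so that $j\le M^{1/6}$ and $12\zeta=9^{-j}/2$. Norms $\|\cdot\|_2$ are taken over uniform $\theta$.

\emph{Step 1: independence of reciprocals.} Let $v_0,\dots,v_r\in\cC_M$ be distinct, and let $c\in\R^{r+1}$ be a unit vector. We claim that
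\begin{equation}\label{eq:indep}
F(\theta)=\sum_{i=0}^r\frac{c_i}{1-\theta\cdot v_i/(TM)}\qquad\text{satisfies}\qquad\|\mathbf 1_\Theta F\|_2\ge\frac{(TM)^{-j}}4 .
\end{equation}
Expand each summand as a geometric series, and let $F_j$ consist of the terms of degree at most $j$. Since $|\theta\cdot v_i|\le M$ and $T=M^{13d}$,
$$|F-F_j|\le2\sqrt{r+1}\,T^{-j-1}\le(TM)^{-j}/4 .$$
For a set $I\subseteq[M]$ of size $j$, the Fourier coefficient of $F_j$ at $I$ is $j!\,(TM)^{-j}\sum_ic_iv_i^I$, where $v^I$ is the product of the coordinates of $v$ in $I$.

Consider the Gram matrix of the vectors $(v_i^I)_{|I|=j}$. Its diagonal entries are $\binom Mj\ge M^{5j/6}$. For $i\ne i'$, put $\sigma=|v_i\cdot v_{i'}|\le M^{2/3}$. The $(i,i')$ entry is the coefficient of $t^j$ in $(1-t^2)^{(M-\sigma)/2}(1\pm t)^\sigma$. Cauchy's estimate on the circle $|t|=M^{-2/3}$ bounds its absolute value by $5M^{2j/3}$. As $M^{j/6}=M^{2d}\ge10r$, the least eigenvalue of the Gram matrix is at least $M^{5j/6}/2\ge1$. Hence $\|F_j\|_2\ge(TM)^{-j}$.

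By Cauchy--Schwarz and Fact~\ref{fact}(b), the complement of $\Theta$ contributes at most $\sqrt{12\zeta}\cdot3^j\|F_j\|_2^2\le\frac34\|F_j\|_2^2$ to $\|F_j\|_2^2$. So $\|\mathbf 1_\Theta F_j\|_2\ge(TM)^{-j}/2$, and \eqref{eq:indep} follows.

\emph{Step 2: a single polynomial.} Let $K'=64(r+1)(TM)^{2j}$ and fix $q\in\cP_d$. We claim that at most $r$ words satisfy $q(x_v)^2>K'e(x_v)^2Q(q)$. Suppose that $v_0,\dots,v_r$ do, and write $x_i=x_{v_i}$. In particular $q(x_i)\ne0$.

The polynomials on $\R^M$ of degree at most $d-1$ form a space of dimension $rd/M\le r$. So there is a unit vector $c\in\R^{r+1}$ such that
\begin{equation}\label{eq:kill}
\sum_ic_i\frac{\psi(v_i)}{q(x_i)}=0\qquad\text{for every }\psi\text{ of degree at most }d-1 .
\end{equation}
Let $p_\theta$ attain the minimum in the definition of $\Lambda_{V_\theta}(q)$. Since $q-p_\theta$ vanishes on $V_\theta$, there is a polynomial $\psi_\theta$ of degree at most $d-1$ with
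$$(q-p_\theta)\big(z+Hu/\sqrt M\big)=\Big(1-\frac{\theta\cdot u}{TM}\Big)\psi_\theta(u).$$
Substituting $\psi_\theta$ into \eqref{eq:kill} gives
$$F(\theta)=\sum_i\frac{c_i}{1-\theta\cdot v_i/(TM)}\cdot\frac{p_\theta(x_i)}{q(x_i)} .$$
By \eqref{eq:cs}, $p_\theta(x_i)^2\le e(x_i)^2\Lambda_{V_\theta}(q)$. Therefore
$$\|\mathbf 1_\Theta F\|_2\le2\sum_i|c_i|\frac{e(x_i)\sqrt{Q(q)}}{|q(x_i)|}<2\sqrt{\frac{r+1}{K'}}=\frac{(TM)^{-j}}4 ,$$
which contradicts \eqref{eq:indep}.

\emph{Step 3: all polynomials at once.} Let $K_2=(2r+1)^2K'$, and suppose that $2r+1$ words violate the lemma. For each of them, choose and rescale $q_v$ so that $Q(q_v)\le1$ and $q_v(x_v)^2>K_2e(x_v)^2$. Let $q=\sum_v\pm q_v$, with independent uniform signs. Then $Q(q)\le(2r+1)^2$. For each $v$, we have $|q(x_v)|\ge|q_v(x_v)|$ with probability at least $1/2$. Some choice of signs achieves this for $r+1$ words, contradicting Step 2.
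\end{proof}

It remains to show that the points $x_v$ find every set of measure at least $\tau$.

\begin{lemma}\label{lem:hit}
Let $\mu(B)\ge\tau$. With probability at least $3/8$ over $z=Z$ and a standard Gaussian $H$, more than $2r$ of the points $x_v$ lie in $B$.
\end{lemma}
\begin{proof}
Put $\alpha(z)=\Pr[z+g\in B]$ and $\alpha_0=\exp(-M^{1/3}/100)$. We first show that $\alpha(Z)\ge\alpha_0$ with probability at least $1/2$. Suppose not. Since $\E[\alpha(Z)]\ge\tau$, we have $\alpha(Z)\ge\tau/2$ with probability at least $\tau/2$. Fact~\ref{fact}(e) then yields points $z,z'$ at distance $O(\kappa\log(1/\tau))$ with $\alpha(z)<\alpha_0$ and $\alpha(z')\ge\tau/2$. Cauchy--Schwarz, applied to the ratio of the two Gaussian densities, gives $\alpha(z')^2\le\alpha(z)\exp(|z-z'|^2)$. This contradicts the choice of $M$.

Now fix $z$ with $\alpha=\alpha(z)\ge\alpha_0$, and let $Y$ count the words $v$ with $x_v\in B$. Then $\E Y=\alpha|\cC_M|\ge\frac12\exp(0.24M^{1/3})\ge40r$. The vectors $x_v-z$ are standard Gaussians with pairwise correlations at most $\rho=M^{-1/3}$ in absolute value. By Fact~\ref{fact}(b), any two of the points both lie in $B$ with probability at most $\alpha^{2-2\rho}\le1.03\alpha^2$. Thus $\var[Y]\le\E Y+0.03(\E Y)^2$. By Chebyshev's inequality, $Y>\E Y/2>2r$ with probability at least $3/4$.
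\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
Let $K_0=(K_1K_2)^2$ and $B=\{x:W(x)>K_0e(x)^4\}$. Draw $z=Z$ and a standard Gaussian $H$, and let $\Theta=\{\theta:\pn{\Lambda_{V_\theta}}\le K_1\}$. By Lemma~\ref{lem:flat} and Markov's inequality, $\Theta$ has density at least $1-12\zeta$ with probability at least $3/4$.

On this event, the form $Q$ of Lemma~\ref{lem:far} has $\pn{Q}\le K_1$ by the triangle inequality. That lemma and (P1) then show that at most $2r$ of the points $x_v$ lie in $B$. Since $3/4+3/8>1$, Lemma~\ref{lem:hit} forces $\mu(B)<\tau$.
\end{proof}

\end{document}
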